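\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{rthm}{Theorem}
\newtheorem{rcor}{Corollary}

\newcommand{\sR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{Exact Tail Order and Almost Sure Convergence of the Gaussian Empirical Process under General Dependence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $D_n=\sup_t|\widehat F_n(t)-\E\widehat F_n(t)|$, where $\widehat F_n$ is the empirical distribution of $n$ jointly Gaussian standard variables. For every correlation matrix we determine all moments of $D_n$ up to universal factors, and obtain matching upper and lower tail bounds. We then show that the Chung--Smirnov upper bound in the law of the iterated logarithm holds, with its classical constant, for every such sequence, once $n$ is replaced by $n+\Delta(n)$ in the variance normalization. Here $\Delta(n)$ is the sum of the absolute off-diagonal correlations. In particular $D_n\to0$ almost surely when $\Delta(n)=o(n^2/\ln\ln n)$, and this threshold is optimal. We also give a series criterion for almost sure convergence that is always sufficient, and is necessary when the dyadic blocks of the sequence are independent.
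\end{abstract}

\section{Introduction}

For independent samples, the uniform error $D_n$ of the empirical distribution is well understood. Its tail is governed by the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}, and its almost sure size by the Chung--Smirnov law of the iterated logarithm \cite{Chung}. For dependent Gaussian samples, precise limit theorems are known under structural assumptions, such as stationarity with regularly varying covariance \cite{DT} or a correlation matrix close enough to the identity \cite{DR}.

Hou \cite{Hou} removed these assumptions. Let $C$ be the correlation matrix, $\Delta(n)=\sum_{i\ne j}|C_{ij}|$ and $\delta_n=(n+\Delta(n))/n^2$. He proved $\E D_n\le16\delta_n^{1/3}$. Together with a result of Azriel and Schwartzman \cite{AS}, this shows that $D_n\to0$ in probability exactly when $\delta_n\to0$. He also proved almost sure convergence when $\delta_n=O((\ln n)^{-3-\eta})$ for some $\eta>0$. Huo and Shimizu \cite[Lemma 5.2]{HS} improved the bound on the mean to order $\delta_n^{1/2}\ln^{3/2}(1/\delta_n)$ for small $\delta_n$. The second moment strong law in \cite{Lyons}, applied at each $t$, lowers the exponent $3+\eta$ to $1+\eta$. All these arguments use only the joint laws of pairs.

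Here we use the full joint law. We find the order of $\|D_n\|_p$ for every $C$ and every $p\ge1$, and we show that the true threshold for almost sure convergence is $\delta_n=o(1/\ln\ln n)$. For the upper bounds, we embed the sample in a Brownian motion and run a chaining argument in which each coordinate has its own mesh. Coordinates that are correlated with many others are discretized coarsely, which removes all logarithmic losses. For the lower bounds, a minimax argument produces a Gaussian change of measure under which the empirical distribution moves by the required amount.

Several ideas come from earlier work. We use the Brascamp--Lieb inequality in the form of Chen, Dafnis and Paouris \cite{CDP}. Han and Zhang \cite{HZ} applied it to likelihood processes of correlated Gaussians, with $n/\|C\|_\op$ as the effective sample size. Our moment formula combines the shape of the Hanson--Wright inequality \cite{HW} with a trimming step like the one in Montgomery-Smith's estimate for Rademacher sums \cite{MS}. Second order concentration was used by Bobkov, Chistyakov and G\"otze \cite{BCG} for the related problem of typical marginals of a high-dimensional vector; see Klartag \cite{Klartag} for the optimal rate in the log-concave case.

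Section \ref{main} states the results and gives examples. Section \ref{fsb} contains the finite sample estimates: two upper bounds (Theorems \ref{upper} and \ref{dkw}) and a lower bound (Theorem \ref{lower}). Section \ref{proofs} deduces the main results from them, and Section \ref{disc} describes what remains open.

\medskip
\noindent\textbf{Notation:} $\Phi$ is the standard Gaussian distribution function, $[n]=\{1,\dots,n\}$, and $\|Y\|_p=(\E|Y|^p)^{1/p}$. The symbol $|\cdot|$ denotes Euclidean norm, cardinality of a finite set, or length of a real interval. The operator and Hilbert--Schmidt norms are $\|\cdot\|_\op$ and $\|\cdot\|_\HS$, and $\preceq$ is the positive semidefinite order. The letters $c$ and $L$ denote positive universal constants that may change between occurrences. We write $a\lesssim b$ for $a\le Lb$, and $a\asymp b$ for $a\lesssim b\lesssim a$.

\section{Main Results}\label{main}

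We keep the terminology of \cite{Hou}.

\begin{defi}
A \textbf{standardized Gaussian process} is a jointly Gaussian sequence $\{X_i,i\ge1\}$ with $X_i\sim\cN(0,1)$ for all $i$. We write $C_{ij}=\E X_iX_j$ and $U_i=\Phi(X_i)$.
\end{defi}

Let $\widehat F_n(t)=\frac1n\sum_{i\le n}\one(U_i\le t)$. For a finite index set $S$, put
\[
Z(S)=\sup_{0\le t\le1}\Big|\sum_{i\in S}\big(\one(U_i\le t)-t\big)\Big|,
\qquad\text{so that}\qquad
D_n=\sup_t|\widehat F_n(t)-\E\widehat F_n(t)|=\frac{Z([n])}{n}.
\]
Let $\lambda(S)$ be the largest eigenvalue of $C_S=(C_{ij})_{i,j\in S}$, with $\lambda(\emptyset)=0$, and let
\[
v(S)=\sum_{i,j\in S}(C_{ij}+C_{ij}^2).
\]
Our measure of dependence for a finite set $J$ is
\begin{equation}\label{K}
K_J(p)=\min_{S\subset J}\Big\{|J\setminus S|+\sqrt{p\,v(S)}+p\,\lambda(S)\Big\},\qquad p\ge1.
\end{equation}

\begin{thm}\label{exact}
For every standardized Gaussian process, every nonempty finite set $J$ and every $p\ge1$,
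\[
cK_J(p)\le\|Z(J)\|_p\le LK_J(p).
\]
Moreover,
\[
P\big(Z(J)\ge LK_J(p)\big)\le e^{-p}
\qquad\text{and}\qquad
P\big(Z(J)\ge cK_J(p)\big)\ge e^{-Lp}.
\]
\end{thm}

The lower bounds hold for each individual correlation matrix. The case $p=1$ already contains the criterion for convergence in probability.

\begin{cor}\label{mean}
$\E D_n\asymp\sqrt{v([n])}/n$. In particular, $\delta_n\lesssim\E D_n\lesssim\delta_n^{1/2}$.
\end{cor}

Almost sure behavior depends on large values of $p$. To describe it with a sharp constant, define
\[
\tau(n)=\min\Big\{\sum_{i=1}^nd_i:\ C_{[n]}\preceq\diag(d_1,\dots,d_n)\Big\}.
\]
Feasible $d_i$ are at least $1$. The choices $d_i=\sum_{j\le n}|C_{ij}|$ and $d_i=\lambda([n])$ are both feasible, the first by diagonal dominance. Hence
\begin{equation}\label{tau}
n\le\tau(n)\le\min\{n+\Delta(n),\ n\lambda([n])\}\le n^2.
\end{equation}

\begin{thm}\label{lil}
Every standardized Gaussian process satisfies
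\[
\limsup_{n\to\infty}\frac{nD_n}{\sqrt{2\tau(n)\ln\ln n}}\le\frac12\qquad\text{a.s.}
\]
The same holds with $n+\Delta(n)$ in place of $\tau(n)$.
\end{thm}

For independent variables $\tau(n)=n+\Delta(n)=n$, and equality holds by \cite{Chung}. So the constant $\frac12$ is optimal.

The next result is an analogue of Prokhorov's classical criterion for the strong law. Consider the dyadic blocks $J_k=\{2^k,\dots,2^{k+1}-1\}$, $k\ge0$. For $0<\epsilon<1$, define the effective size of $J_k$ after trimming by
\[
N_k(\epsilon)=\max\Big\{\frac{2^k}{\lambda(S)}:\ S\subset J_k,\ |J_k\setminus S|\le\epsilon2^k\Big\}.
\]

\begin{thm}\label{criterion}
If a standardized Gaussian process satisfies
\begin{equation}\label{series}
\sum_{k\ge0}e^{-\epsilon N_k(\epsilon)}<\infty\qquad\text{for all }\epsilon\in(0,1),
\end{equation}
then $D_n\to0$ a.s. If \eqref{series} fails and the vectors $(X_i)_{i\in J_k}$, $k\ge0$, are independent, then $\limsup_nD_n>0$ a.s.
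\end{thm}

The blocks of any process can be replaced by independent copies without changing the matrices $C_{J_k}$. Thus \eqref{series} is the weakest sufficient condition that can be stated in terms of these matrices. In terms of $\Delta(n)$ it gives the following.

\begin{cor}\label{threshold}
If $\sum_k\exp(-\epsilon/\delta_{2^k})<\infty$ for all $\epsilon>0$, then $D_n\to0$ a.s. This holds in particular when
\[
\Delta(n)=o\Big(\frac{n^2}{\ln\ln n}\Big).
\]
For every $a>0$ there is a standardized Gaussian process with $\Delta(n)\le an^2/\ln\ln n$ for all large $n$ and $\limsup_nD_n>0$ a.s.
\end{cor}

We close this section with three examples. In the first two, the lower estimates for $K$ use $v(S)\ge|S|$.

\medskip
\noindent\textbf{A repeated variable}\; Suppose $X_1=\dots=X_m$ and $X_m,\dots,X_n$ are independent. Then
\[
\|D_n\|_p\asymp\min\big\{1,\ m/n+\sqrt{p/n}\big\}.
\]
The minimum in \eqref{K} discards the repeated coordinates, so their contribution does not grow with $p$.

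\medskip
\noindent\textbf{A balanced factor}\; Let $n$ be even and $X_i=(-1)^i\sqrt\rho\,W_0+\sqrt{1-\rho}\,W_i$, where the $W_i$ are independent standard Gaussians. Here $v([n])\asymp n+\rho^2n^2$, and $\lambda(S)=1+\rho(|S|-1)$ for $S\neq\emptyset$. Therefore
\[
\|D_n\|_p\asymp\min\big\{1,\ p\rho+\sqrt{p/n}\big\}.
\]
The factor contributes $\rho$ to the mean, although $\delta_n^{1/2}\ge\sqrt\rho$, and it produces an exponential tail.

\medskip
\noindent\textbf{Long memory without stationarity}\; If $|C_{ij}|=O(|i-j|^{-\alpha})$ with $0<\alpha<1$, then Theorem \ref{lil} gives $D_n=O(n^{-\alpha/2}\sqrt{\ln\ln n})$ a.s.

\section{Finite Sample Bounds for Multivariate Gaussian}\label{fsb}

In this section $X\sim\cN(0,C)$, where $C$ is an $n\times n$ correlation matrix, possibly singular. We abbreviate $Z=Z([n])$, $\lambda=\lambda([n])$ and $v=v([n])$. Every statement also applies to subvectors of $X$.

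Choose unit vectors $x_i\in\sR^n$ with $\langle x_i,x_j\rangle=C_{ij}$. Let $(B_s)_{0\le s\le1}$ be a standard Brownian motion in $\sR^n$ with filtration $(\cF_s)$. Set $B^i_s=\langle x_i,B_s\rangle$ and realize $X_i=B_1^i$. The matrices $C$ and $\sum_ix_ix_i^\top$ have the same eigenvalues, so
\begin{equation}\label{frame}
\sum_ix_ix_i^\top\preceq\lambda\,\Id,\qquad
\Big|\sum_ib_ix_i\Big|^2\le\lambda\sum_ib_i^2\quad(b\in\sR^n).
\end{equation}
Put $r_i=\sum_jC_{ij}^2$ and $\sigma=\|C\|_\HS$. Then
\begin{equation}\label{basic}
1\le r_i\le\lambda\le\sigma,\qquad\sum_ir_i=\sigma^2,\qquad v=\Big|\sum_ix_i\Big|^2+\sigma^2.
\end{equation}
We use the Burkholder--Davis--Gundy inequality in the following form \cite{CK}: a continuous martingale $M$ with $M_0=0$ satisfies
\begin{equation}\label{bdg}
\|M_s\|_p\lesssim\sqrt p\,\big\|\langle M\rangle_s^{1/2}\big\|_p,\qquad p\ge2.
\end{equation}

The first lemma is the inequality of \cite{CDP}, written for functionals of paths. Stochastic proofs of such inequalities are known, see \cite{Lehec}; we include one for completeness.

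\begin{lem}\label{bl}
Suppose $C\preceq\diag(d_1,\dots,d_n)$. Let $Y_i$ be a measurable function of the path $B^i$, and suppose the $Y_i$ are all bounded or all nonnegative. Then
\[
\ln\E\exp\Big(\sum_iY_i\Big)\le\sum_i\frac1{d_i}\ln\E e^{d_iY_i}.
\]
\end{lem}

\begin{proof}
By monotone convergence it suffices to treat bounded $Y_i$. Martingale representation in the filtration of $B^i$ gives a square integrable adapted process $b_i$ with
\[
e^{d_iY_i}=\E e^{d_iY_i}\cdot\exp\Big(\int_0^1d_ib_i\,dB^i-\frac12\int_0^1d_i^2b_i^2\,ds\Big).
\]
The vector $b=\sum_ib_ix_i$ satisfies $|b|^2\le\sum_id_ib_i^2$. Therefore
\[
\sum_i\Big(Y_i-\frac1{d_i}\ln\E e^{d_iY_i}\Big)\le\int_0^1\langle b,dB\rangle-\frac12\int_0^1|b|^2ds.
\]
The exponential of the right side has mean at most $1$.
\end{proof}

Next we bound a single sum of indicators. The first estimate below is of Hanson--Wright type and is used at the start of the chain. The second grows faster in $p$, but is small on the later links. For an interval $I\subset[0,1]$ let $\beta(I)=\E[X_1\one(U_1\in I)]$. H\"older's inequality gives
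\begin{equation}\label{beta}
|\beta(I)|\le\min\big\{|I|^{1/2},\ 3^{1/4}|I|^{3/4}\big\}.
\end{equation}

\begin{lem}\label{single}
Let $I_1,\dots,I_n\subset[0,1]$ be intervals, not all empty, and let $M=\sum_i(\one(U_i\in I_i)-|I_i|)$. Put
\[
a=\Big|\sum_i\beta(I_i)x_i\Big|,\qquad b=\sum_ir_i|I_i|,\qquad r_*=\max\{r_i:I_i\ne\emptyset\}.
\]
Then for $p\ge2$,
\begin{align}
\|M\|_p&\lesssim\sqrt p\,(a+\sigma)+p\lambda,\label{coarse}\\
\|M\|_p&\lesssim p^{3/2}\big(a+\sqrt b+\sqrt{\lambda r_*}\big).\label{fine}
\end{align}
\end{lem}

\begin{proof}
Let $f_i(y)=\one(\Phi(y)\in I_i)$ and $u_i(s,y)=\E f_i(y+\sqrt{1-s}\,X_1)$. Primes denote derivatives in $y$. We have $u_i'(0,0)=\beta(I_i)$ and, for $s<1$,
\[
(1-s)u_i''(s,y)=\E\big[f_i(y+\sqrt{1-s}\,X_1)(X_1^2-1)\big]\in[-1,1].
\]
Define
\[
V_s=\sum_iu_i'(s,B_s^i)\,x_i,\qquad A_s=\sum_iu_i''(s,B_s^i)\,x_ix_i^\top.
\]
Both $u_i$ and $u_i'$ solve the backward heat equation. So It\^o's formula and \eqref{frame} give
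\[
M=\int_0^1\langle V_s,dB_s\rangle,\qquad dV_s=A_s\,dB_s,\qquad|V_0|=a,\qquad\|A_s\|_\op\le\frac\lambda{1-s}.
\]
Set
\[
T=\int_0^1|V_s|^2ds,\qquad Q=\int_0^1(1-s)\|A_s\|_\HS^2\,ds.
\]
The variable $T$ is the quadratic variation of a bounded martingale, so all its moments are finite. By \eqref{bdg}, $\|M\|_p\lesssim\sqrt p\,\|T\|_p^{1/2}$.

We first bound $Q$. Since $\|A_s\|_\HS^2=\sum_{i,j}C_{ij}^2u_i''u_j''\le\sum_ir_i(u_i'')^2$, we have
\[
Q\le\sum_ir_i\xi_i,\qquad\text{where}\quad\xi_i=\int_0^1(1-s)u_i''(s,B_s^i)^2ds.
\]
Two applications of the It\^o isometry, followed by Fubini's theorem, yield
\[
\mathrm{Var}(f_i(X_i)\mid\cF_s)=\E\Big[\int_s^1u_i'(\theta,B_\theta^i)^2d\theta\,\Big|\,\cF_s\Big]
\ge\E\Big[\int_s^1(1-\theta)u_i''(\theta,B^i_\theta)^2d\theta\,\Big|\,\cF_s\Big].
\]
The left side is at most $1$, and at most $|I_i|$ when $s=0$. As in Khasminskii's lemma, write $\xi_i^m$ as $m!$ times an integral over $s_1<\dots<s_m$ and integrate out the latest time repeatedly. This gives $\E\xi_i^m\le m!\,|I_i|$ for $m\ge1$. Hence $\E e^{y\xi_i}\le1+2y|I_i|$ for $0\le y\le\frac12$. Note that $\xi_i=0$ when $I_i$ is empty. Lemma \ref{bl} with $d_i=\lambda$ and $Y_i=r_i\xi_i/(2\lambda r_*)$ now gives
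\[
\E\exp\Big(\frac{Q-2b}{2\lambda r_*}\Big)\le1,
\]
and therefore
\begin{equation}\label{Q}
\|Q\|_p\lesssim b+p\lambda r_*.
\end{equation}

We turn to $T$. For $\theta<1$, It\^o's formula applied to $(1-s)|V_s|^2$ shows that
\[
\int_0^\theta|V_s|^2ds\le a^2+Q+\Lambda_\theta,\qquad\text{where}\quad\Lambda_\theta=2\int_0^\theta(1-s)\langle A_sV_s,dB_s\rangle.
\]
We estimate $\langle\Lambda\rangle_\theta=4\int_0^\theta(1-s)^2|A_sV_s|^2ds$ in two ways. The operator norm bound gives $\langle\Lambda\rangle_\theta\le4\lambda^2T$. Also, $|V_s|^2$ is a submartingale, so $(1-s)|V_s|^2\le\E[T\mid\cF_s]$ and
\[
\langle\Lambda\rangle_\theta\le4Q\,\sup_s\E[T\mid\cF_s].
\]
Apply \eqref{bdg}, use the Cauchy--Schwarz and Doob inequalities on the second estimate, and let $\theta\uparrow1$. We obtain
\[
\|T\|_p\le a^2+\|Q\|_p+L\sqrt p\,\min\big\{\lambda,\|Q\|_p^{1/2}\big\}\,\|T\|_p^{1/2}.
\]
Since $\|T\|_p$ is finite, it follows that
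\[
\|T\|_p\lesssim a^2+\|Q\|_p+p\min\{\lambda^2,\|Q\|_p\}.
\]
Now insert \eqref{Q}. The first term of the minimum gives \eqref{coarse}, because $b\le\sigma^2$ and $r_*\le\lambda$. The second gives \eqref{fine}.
\end{proof}

For a vector of thresholds $\bt=(t_1,\dots,t_n)\in[0,1]^n$, let
\[
G(\bt)=\sum_i\big(\one(U_i\le t_i)-t_i\big).
\]
The next lemma reduces $Z$ to a number of such sums that is polynomial in $p$ and does not depend on $n$ or $C$. As in \cite{Hou}, monotonicity controls the discretization error. The difference is that the mesh now depends on the coordinate.

\begin{lem}\label{net}
For each $p\ge2$ there is a set $\cT\subset[0,1]^n$ with at most $4p^6$ elements such that
\[
\|Z\|_p\le(4p^6)^{1/p}\max_{\bt\in\cT}\|G(\bt)\|_p+L\sqrt v.
\]
For every $\bt\in\cT$ there is $t\in[0,1]$ with $\sum_i|t_i-t|\le\sigma$.
\end{lem}

\begin{proof}
Let $k_i$ be the least integer $k\ge0$ with $2^{-k}\le r_i/\sigma$. By \eqref{basic},
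\begin{equation}\label{mesh}
\sum_i2^{-k_i}\le\sigma.
\end{equation}
For $t\in[0,1)$, write $\lfloor t\rfloor_k=2^{-k}\lfloor2^kt\rfloor$ and define
\[
\pi_k(t)=\big(\lfloor t\rfloor_{\min(k,k_i)}\big)_{i\le n},\qquad\pi_\infty(t)=\big(\lfloor t\rfloor_{k_i}\big)_{i\le n}.
\]
Then $\pi_k(t)=\pi_\infty(\lfloor t\rfloor_k)$, so $\pi_k$ takes at most $2^k$ values. Put $m=\lceil6\log_2p\rceil$ and
\[
R_k=\max_t|G(\pi_k(t))-G(\pi_{k-1}(t))|.
\]
Monotonicity of the indicators and \eqref{mesh} give
\begin{equation}\label{chain}
\sum_i\big(t-\one(U_i\le t)\big)\le\sigma-G(\pi_\infty(t))\le|G(\pi_m(t))|+\sigma+\sum_{k>m}R_k.
\end{equation}

Fix $k>m$ and let $S_k=\{i:k_i\ge k\}$. A nonzero increment in $R_k$ has the form $\sum_{i\in S_k}(\one(U_i\in I)-|I|)$, where $I$ is a dyadic interval of length $2^{-k}$. We estimate the parameters of Lemma \ref{single} for this sum. Minimality of $k_i$ gives $r_i\le2^{1-k}\sigma$ for $i\in S_k$. Hence
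\[
b\le2^{-k}v,\qquad\lambda r_*\le2^{1-k}v.
\]
By \eqref{mesh}, at most $2^k\sigma$ indices lie outside $S_k$. So \eqref{frame}, \eqref{basic} and \eqref{beta} give
\[
a=|\beta(I)|\,\Big|\sum_{i\in S_k}x_i\Big|\lesssim2^{-3k/4}\Big(\Big|\sum_{i=1}^nx_i\Big|+\sqrt{2^k\sigma\lambda}\Big)\lesssim2^{-k/4}\sqrt v.
\]
There are at most $2^k$ intervals $I$, and $2^{k/(p+k)}\le2$. Applying \eqref{fine} with exponent $p+k$, we get
\[
\|R_k\|_p\le\|R_k\|_{p+k}\lesssim(p+k)^{3/2}\,2^{-k/4}\sqrt v.
\]
Since $2^{m/4}\ge p^{3/2}$, the remainder $\sigma+\sum_{k>m}R_k$ in \eqref{chain} has $L^p$ norm at most $L\sqrt v$.

For deviations of the opposite sign, apply \eqref{chain} to $-X$ and take left limits in $t$. This replaces $U_i$ by $1-U_i$, and it replaces $G(\bt)$ almost surely by $-G(1-t_1,\dots,1-t_n)$. Let $\cT$ consist of the values of $\pi_m$ and their reflections. Then $|\cT|\le2^{m+1}\le4p^6$ and
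\[
\|Z\|_p\le\Big\|\max_{\bt\in\cT}|G(\bt)|\Big\|_p+L\sqrt v,
\]
which gives the first assertion. The second follows from $\pi_m(t)=\pi_\infty(\lfloor t\rfloor_m)$ and \eqref{mesh}.
\end{proof}

\begin{thm}\label{upper}
For all $p\ge1$, we have $\|Z\|_p\lesssim\sqrt{pv}+p\lambda$.
\end{thm}

\begin{proof}
We may assume $p\ge2$. Take $\bt\in\cT$ and a corresponding $t$ from Lemma \ref{net}. By \eqref{beta}, $|\beta([0,t_i])-\beta([0,t])|^2\le|t_i-t|$. Thus \eqref{frame} gives
\[
\Big|\sum_i\beta([0,t_i])x_i\Big|\le\Big|\sum_ix_i\Big|+\sqrt{\lambda\sigma}\le2\sqrt v.
\]
By \eqref{coarse}, $\|G(\bt)\|_p\lesssim\sqrt{pv}+p\lambda$. The factor $(4p^6)^{1/p}$ in Lemma \ref{net} is bounded.
\end{proof}

The same factor tends to $1$ as $p\to\infty$, so Lemma \ref{net} also preserves sharp constants. For a set $I$ of consecutive indices, let $Z^*(I)$ be the maximum of $Z(I')$ over the initial segments $I'$ of $I$. Thus $Z^*([n])=\max_{m\le n}mD_m$.

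\begin{thm}\label{dkw}
For all $x\ge0$,
\[
P\Big(\max_{m\le n}mD_m\ge(x+L)\sqrt{\tau(n)}\Big)\le e^{-2x^2}.
\]
\end{thm}

\begin{proof}
Let $d_1,\dots,d_n$ attain $\tau=\tau(n)$, and write $d(S)=\sum_{i\in S}d_i$. From $C\preceq\diag(d)$ we get $\sum_{i,j}C_{ij}\le\tau$ and $\tr C^2\le\tr(C\diag(d))=\tau$. Hence $v\le2\tau$.

Fix $p\ge4$. Lemma \ref{bl} and Hoeffding's lemma give $\E e^{\theta G(\bt)}\le e^{\theta^2\tau/8}$ for all $\bt$ and all real $\theta$. Use the inequality
\[
|y|^p\le\Big(\frac p{e\theta}\Big)^p(e^{\theta y}+e^{-\theta y})\qquad\text{with }\theta=2\sqrt{p/\tau}.
\]
It yields $\|G(\bt)\|_p\le2^{1/p}\cdot\frac12\sqrt{p\tau/e}$. Now apply Lemma \ref{net}, noting that $(8p^6)^{1/p}\le1+L/\sqrt p$. The argument uses only the feasibility of $d$, so it applies to every subvector. We conclude that
\begin{equation}\label{sharp}
\|Z(S)\|_p\le\kappa_p\sqrt{d(S)}\quad\text{for all }S\subset[n],\qquad\text{where }\kappa_p=\tfrac12\sqrt{p/e}+L.
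\end{equation}

Next we show by the bisection method of \cite{MSS} that
\begin{equation}\label{bisect}
\|Z^*(I)\|_p\le7\kappa_p\sqrt{d(I)}.
\end{equation}
We use induction on $|I|$, the empty set being trivial. Split $I$ into consecutive parts $I'$, $\{j\}$, $I''$ with $d(I'),d(I'')\le d(I)/2$. Then
\[
Z^*(I)\le Z(I'\cup\{j\})+\max\{Z^*(I'),Z^*(I'')\}.
\]
The right side has $L^p$ norm at most $(1+7\cdot2^{1/p-1/2})\kappa_p\sqrt{d(I)}$. Since $1+7\cdot2^{-1/4}<7$, this proves \eqref{bisect}.

To remove the factor $7$, let $q=\lceil p\rceil$. For $0\le l\le q$, let $m_l$ be the least $m\ge0$ with $d([m])\ge l\tau/q$. The sets $I_l=\{i:m_{l-1}<i<m_l\}$ satisfy $d(I_l)\le\tau/q$, and
\[
Z^*([n])\le\max_{1\le l\le q}Z([m_l])+\max_{1\le l\le q}Z^*(I_l).
\]
By \eqref{sharp} and \eqref{bisect},
\[
\|Z^*([n])\|_p\le q^{1/p}\Big(1+\frac7{\sqrt q}\Big)\kappa_p\sqrt\tau\le\Big(\tfrac12\sqrt{p/e}+L\Big)\sqrt\tau.
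\]
By Markov's inequality, $Z^*([n])$ reaches $\sqrt e$ times this bound with probability at most $e^{-p/2}$. Taking $p=4x^2$ proves the theorem for $x\ge1$. Increasing $L$ by $1$ covers $x<1$.
\end{proof}

\begin{rem}
For $C=\Id$, Kolmogorov's limit law shows that the coefficient $2$ in the exponent cannot be increased.
\end{rem}

We now prove the lower bound.

\begin{thm}\label{lower}
For all $p\ge1$, we have $K_{[n]}(p)\lesssim\|Z\|_{2p+1}$.
\end{thm}

\begin{proof}
Regard $Z$ as a function of $g=B_1$, whose law is $\mu=\cN(0,\Id)$. Let $\alpha=1/(2p)$, so that $1+\alpha$ and $2p+1$ are conjugate exponents. Call a probability measure $\nu\ll\mu$ \emph{admissible} if
\[
\ln\int\Big(\frac{d\nu}{d\mu}\Big)^{1+\alpha}d\mu\le\frac12.
\]
Let $\psi$ be smooth with $\int|\psi'|\le2$. Integration by parts gives $|\sum_i(\psi(\langle x_i,g\rangle)-\E\psi(X_1))|\le2Z$ for every $g$. By H\"older's inequality, every admissible $\nu$ therefore satisfies
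\begin{equation}\label{change}
\Big|\sum_i\Big(\int\psi(\langle x_i,g\rangle)\,d\nu-\E\psi(X_1)\Big)\Big|\le2\sqrt e\,\|Z\|_{2p+1}.
\end{equation}

We need two families of admissible measures. The first is $\cN(h,\Id)$ with $|h|^2\le p$, for which the logarithm above equals $\alpha(1+\alpha)|h|^2/2\le\frac12$. The second is $\cN(0,\Id+H)$ with $H\in\mathcal H_1\cup\mathcal H_2$, where
\[
\mathcal H_1=\{H\succeq0:\tr H\le p\},\qquad\mathcal H_2=\{H\succeq0:\tr H^2\le p\}.
\]
The eigenvalues $\eta_j$ of such an $H$ satisfy $\alpha\eta_j\le\frac12$, and the logarithm equals
\begin{align*}
\frac12\sum_j\big[-\ln(1-\alpha\eta_j)-\alpha\ln(1+\eta_j)\big]
&\le\frac12\sum_j\big[\alpha^2\eta_j^2+\alpha\big(\eta_j-\ln(1+\eta_j)\big)\big]\\
&\le\alpha\sum_j\min\{\eta_j,\eta_j^2\}\le\frac12.
\end{align*}

We choose $H$ by duality. For $w\in[0,1]^n$ put $\Sigma_w=\sum_iw_ix_ix_i^\top$. The function
\[
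\sum_i(1-w_i)+\tr\big((H_1+H_2)\Sigma_w\big)
\]
is affine in $w\in[0,1]^n$ and in $(H_1,H_2)\in\mathcal H_1\times\mathcal H_2$, and both sets are compact and convex. The minimax theorem gives
\begin{align}
\Theta:={}&\min_w\Big\{\sum_i(1-w_i)+p\|\Sigma_w\|_\op+\sqrt p\,\|\Sigma_w\|_\HS\Big\}\label{primal}\\
={}&\max_{H_1,H_2}\sum_i\min\big\{1,\langle(H_1+H_2)x_i,x_i\rangle\big\}.\nonumber
\end{align}
Consequently some $H\in\mathcal H_1\cup\mathcal H_2$ has $\sum_i\min\{1,y_i\}\ge\Theta/2$, where $y_i=\langle Hx_i,x_i\rangle$. Apply \eqref{change} with $\nu=\cN(0,\Id+H)$ and $\psi(z)=e^{-z^2/2}$. Its left side is
\[
\sum_i\big(2^{-1/2}-(2+y_i)^{-1/2}\big)\ge(2^{-1/2}-3^{-1/2})\sum_i\min\{1,y_i\},
\]
by concavity and monotonicity in $y_i$. Hence $\Theta\lesssim\|Z\|_{2p+1}$.

Let $w$ attain the minimum in \eqref{primal}, and let $S=\{i:w_i\ge\frac12\}$. Then $n-|S|\le2\sum_i(1-w_i)$ and $0\preceq\sum_{i\in S}x_ix_i^\top\preceq2\Sigma_w$. Thus
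\begin{equation}\label{second}
n-|S|+p\lambda(S)+\Big(p\sum_{i,j\in S}C_{ij}^2\Big)^{1/2}\le2\Theta\lesssim\|Z\|_{2p+1}.
\end{equation}

It remains to control $\sum_{i,j\in S}C_{ij}=|x_S|^2$ for this same $S$, where $x_S=\sum_{i\in S}x_i$. We may assume $x_S\ne0$. Apply \eqref{change} with $\psi=\Phi$ and $\nu=\cN(h,\Id)$, where $h=\sqrt p\,x_S/|x_S|$. The $i$th summand is $\chi(\langle x_i,h\rangle)$, with $\chi(z)=\Phi(z/\sqrt2)-\frac12$. We have $\chi\ge-\frac12$, and Taylor's formula gives $\chi(z)\ge z/(2\sqrt\pi)-z^2$. Use the first bound outside $S$ and the second on $S$:
\[
2\sqrt e\,\|Z\|_{2p+1}\ge\frac{\sqrt p\,|x_S|}{2\sqrt\pi}-p\lambda(S)-\frac{n-|S|}2.
\]
With \eqref{second}, this gives $\sqrt p\,|x_S|\lesssim\|Z\|_{2p+1}$. Adding this bound to \eqref{second} proves the theorem.
\end{proof}

\section{Proof of Main Results}\label{proofs}

\begin{rthm}[restated]
For $p\ge1$ we have $\|Z(J)\|_p\asymp K_J(p)$. Moreover $P(Z(J)\ge LK_J(p))\le e^{-p}$ and $P(Z(J)\ge cK_J(p))\ge e^{-Lp}$.
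\end{rthm}

\begin{proof}
Write $Z=Z(J)$ and $K=K_J$. For $S\subset J$ we have $Z\le|J\setminus S|+Z(S)$. Theorem \ref{upper}, applied to $S$, gives $\|Z\|_p\lesssim K(p)$.

The function $K$ is positive and nondecreasing, and $K(sp)\le sK(p)$ for $s\ge1$. For $p\ge3$, Theorem \ref{lower} gives
\[
K(p)\le3K\Big(\frac{p-1}2\Big)\lesssim\|Z\|_p.
\]
For $1\le p\le3$, the Cauchy--Schwarz inequality gives
\[
\|Z\|_p\ge\E Z\ge\frac{(\E Z^3)^2}{\E Z^5}\gtrsim\frac{K(3)^6}{K(5)^5}\gtrsim K(p).
\]
The upper tail bound is Markov's inequality for $Z^p$. For the lower one, we now know that $\|Z\|_{2p}\lesssim\|Z\|_p$. The Paley--Zygmund inequality for $Z^p$ then gives
\[
P\Big(Z\ge\tfrac12\|Z\|_p\Big)\ge(1-2^{-p})^2\Big(\frac{\|Z\|_p}{\|Z\|_{2p}}\Big)^{2p}\ge e^{-Lp}.\qedhere
\]
\end{proof}

\begin{rcor}[restated]
$\E D_n\asymp\sqrt{v([n])}/n$, and $\delta_n\lesssim\E D_n\lesssim\delta_n^{1/2}$.
\end{rcor}

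\begin{proof}
Taking $S=[n]$ in \eqref{K} and using \eqref{basic}, we get $K_{[n]}(1)\le2\sqrt{v([n])}$. Conversely, $\sqrt{v(S)}$ is the Euclidean norm of $\sum_{i\in S}(x_i,x_ix_i^\top)$. So $\sqrt{v([n])}\le\sqrt{v(S)}+\sqrt2\,(n-|S|)$ for every $S$. Thus $K_{[n]}(1)\asymp\sqrt{v([n])}$, and Theorem \ref{exact} applies. Finally,
\[
n^2\delta_n^2\le\sum_{i,j\le n}C_{ij}^2\le v([n])\le2n^2\delta_n.\qedhere
\]
\end{proof}

For the almost sure results we pass to geometric subsequences, as in \cite{Hou}. In Theorem \ref{lil} the subsequence is geometric in $\tau(n)$, so no regularity of $\tau$ is needed.

\begin{rthm}[restated]
Almost surely, $\limsup_nnD_n/\sqrt{2\tau(n)\ln\ln n}\le\frac12$. The same holds with $n+\Delta(n)$ in place of $\tau(n)$.
\end{rthm}

\begin{proof}
Fix $\gamma>1$. Let $n_k$ be the largest $n$ with $\tau(n)\le\gamma^k$; it exists by \eqref{tau}. Apply Theorem \ref{dkw} at $n_k$ with $x=\sqrt{(\gamma/2)\ln k}$. The probability bounds $k^{-\gamma}$ are summable. So almost surely, for all large $k$,
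\[
\max_{m\le n_k}mD_m\le\Big(\sqrt{(\gamma/2)\ln k}+L\Big)\gamma^{k/2}.
\]
Given $n$, choose $k$ with $\gamma^{k-1}<\tau(n)\le\gamma^k$. Then $n\le n_k$, and $\ln k=\ln\ln n+O(1)$ by \eqref{tau}. Therefore
\[
nD_n\le\Big(\frac\gamma2+o(1)\Big)\sqrt{2\tau(n)\ln\ln n}.
\]
Let $\gamma\downarrow1$ along a sequence. The second assertion follows from \eqref{tau}.
\end{proof}

\begin{rthm}[restated]
Condition \eqref{series} implies $D_n\to0$ a.s. If it fails and the dyadic blocks are independent, then $\limsup_nD_n>0$ a.s.
\end{rthm}

\begin{proof}
Assume \eqref{series}. Fix $\epsilon\in(0,1)$ and put $p_k=\epsilon^2N_k(\epsilon)$. Since $N_k(\epsilon)\ge N_k(\epsilon^2)$, we have $\sum_ke^{-p_k}<\infty$. In particular $p_k\ge1$ for large $k$, and we consider only such $k$.

Let $S\subset J_k$ attain $N_k(\epsilon)$, so that $p_k\lambda(S)=\epsilon^22^k$. For every $I\subset J_k$ we have $\lambda(I\cap S)\le\lambda(S)$ and $v(I\cap S)\le2|I|\lambda(S)$. Using $I\cap S$ in \eqref{K} gives
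\[
K_I(p_k)\le(\epsilon+\sqrt2\,\epsilon+\epsilon^2)2^k\le4\epsilon2^k.
\]
By Theorem \ref{exact}, $P(Z(I)\ge L\epsilon2^k)\le e^{-p_k}$.

Apply this to the nonempty initial segments of $J_k$ whose length is a multiple of $\lceil\epsilon2^k\rceil$. There are at most $1/\epsilon$ of them. Every initial segment differs from one of these, or from the empty set, in at most $\epsilon2^k$ indices. By the Borel--Cantelli lemma, almost surely $Z^*(J_k)\le L\epsilon2^k$ for all large $k$. For $n\in J_k$ we have $nD_n\le\sum_{l\le k}Z^*(J_l)$. Hence $\limsup_nD_n\le L\epsilon$ a.s., and we let $\epsilon\downarrow0$ along a sequence.

Now suppose that the blocks are independent and that the series diverges for some $\epsilon$. Let $L_0\ge1$ be the constant in the exponent of the lower tail bound of Theorem \ref{exact}. Put $\eta=\epsilon/L_0$ and $p_k=1+\eta N_k(\epsilon)$. A set $S\subset J_k$ either omits more than $\epsilon2^k$ indices or satisfies $p_k\lambda(S)\ge\eta2^k$. Thus $K_{J_k}(p_k)\ge\eta2^k$, and
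\[
P\big(Z(J_k)\ge c\eta2^k\big)\ge e^{-L_0}e^{-\epsilon N_k(\epsilon)}.
\]
These events are independent, so almost surely infinitely many of them occur. Since
\[
Z(J_k)\le Z([2^{k+1}-1])+Z([2^k-1]),
\]
we obtain $\limsup_nD_n\ge c\eta/3$ a.s.
\end{proof}

\begin{rcor}[restated]
If $\sum_k\exp(-\epsilon/\delta_{2^k})<\infty$ for all $\epsilon>0$, and in particular if $\Delta(n)=o(n^2/\ln\ln n)$, then $D_n\to0$ a.s. For every $a>0$, some process has $\Delta(n)\le an^2/\ln\ln n$ for large $n$ and $\limsup_nD_n>0$ a.s.
\end{rcor}

\begin{proof}
Let $\Gamma=\sum_{i,j\in J_k}|C_{ij}|$, so that $\Gamma\le4^{k+1}\delta_{2^{k+1}}$. Remove from $J_k$ every $i$ with $\sum_{j\in J_k}|C_{ij}|>\Gamma/(\epsilon2^k)$. This removes at most $\epsilon2^k$ indices. The largest eigenvalue of the remaining matrix is at most its largest absolute row sum, hence at most $\Gamma/(\epsilon2^k)$. Therefore
\[
N_k(\epsilon)\ge\frac{\epsilon}{4\delta_{2^{k+1}}},
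\]
and the hypothesis implies \eqref{series}. If $\Delta(n)=o(n^2/\ln\ln n)$, then $\delta_{2^k}=o(1/\ln k)$ and the hypothesis holds.

For the counterexample, take independent blocks, and give all distinct pairs in $J_k$ the correlation
\[
\rho_k=\min\Big\{1,\frac a{2\ln(k+2)}\Big\}.
\]
The blocks with $2^k\le\sqrt n$ contribute at most $2n$ to $\Delta(n)$. The others contribute at most $(\frac a2+o(1))n^2/\ln\ln n$. So $\Delta(n)$ obeys the required bound.

On the other hand, $\lambda(S)\ge\rho_k|S|$ for $S\subset J_k$. Thus $N_k(\epsilon)\le2/\rho_k$ for $\epsilon\le\frac12$. With $\epsilon=\min\{\frac12,\frac a4\}$, we get $e^{-\epsilon N_k(\epsilon)}\ge1/(k+2)$ for large $k$. So \eqref{series} fails, and Theorem \ref{criterion} applies.
\end{proof}

\section{Discussion}\label{disc}

An indicator function has infinitely many nonzero Hermite coefficients. Nevertheless, Theorem \ref{exact} involves only quantities attached to the first two Hermite polynomials: $\sum C_{ij}$ is the variance of $\sum X_i$, while $\sum C_{ij}^2$ and $\lambda$ govern the tails of $\sum(X_i^2-1)$. The boundedness of the indicator enters through the option of discarding coordinates at unit cost.

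Corollary \ref{threshold} settles which growth bounds on $\Delta(n)$ of the form $O(n^2/\ln\ln n)$ or smaller force almost sure convergence. Theorem \ref{criterion} settles what can be deduced from the covariances within dyadic blocks. We do not obtain a necessary and sufficient condition for an individual process with dependent blocks. Such a condition must involve the covariances between blocks. Indeed, let $X_i=\sqrt{\rho_k}\,W_0+\sqrt{1-\rho_k}\,W_i$ for $i\in J_k$, with independent standard Gaussians $W_i$. This process has the same blocks as the counterexample above and a larger $\Delta(n)$. Yet $D_n\to0$ a.s., because $X_i=(1+o(1))W_i+o(1)$.

\end{document}
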